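# L1-PCA Performs ICA Without Spurious Local Extrema

Claude

*Autonomous unpublished manuscript*

**Abstract**—Martín-Clemente and Zarzoso showed that, after whitening, an independent component is a local maximum or minimum of the L1-norm criterion, according to an inequality on its density. They left open whether other extrema exist. We determine all of them, in every dimension, for a nonparametric class of symmetric sources defined by a monotone Stein kernel. The class contains the uniform, logistic and finite-variance Student laws and all generalized Gaussians, and it is stable under Gaussian noise. The sources may all have different laws. If a sub-Gaussian source is present, the local maxima are exactly the sub-Gaussian components. If a super-Gaussian source is present, the local minima are exactly the super-Gaussian components. We deduce that simple fixed-point iterations find a source from almost every starting point. We also show that, under the earlier local conditions alone, even the global optimum can fail to separate.

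**Index Terms**—Independent component analysis, principal component analysis, L1-norm, spurious extrema, Stein kernel, global convergence

## 1 Introduction

Many methods of multivariate analysis look for a projection of the data that optimizes a scalar index. *L1-norm principal component analysis (L1-PCA)* uses the mean absolute value, which gives outliers less weight than the variance does [2]. *Independent component analysis (ICA)* asks for projections that each recover one hidden source. Martín-Clemente and Zarzoso [1] connected the two by showing that the sources are local extrema of the L1 criterion of whitened data.

An optimization method needs the converse: the extremum it finds should be a source. For the kurtosis, this is a theorem of Delfosse and Loubaton [3], which rests on the additivity of cumulants. The absolute value has no such additivity. In [1] the converse is argued through a truncated Gram–Charlier series, and the description of the remaining stationary points is listed as an open problem.

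This paper proves the converse, without approximation, for a broad class of sources (Theorem 3). The main new tool is an inequality for a partial trace of the Hessian (Theorem 2). It shows that a mixing stationary point is unstable without requiring us to locate it. It also yields global convergence of iterative algorithms (Theorem 4).

Section 2 states the assumptions and reviews earlier work. Section 3 contains the results, Section 4 gives examples and counterexamples, and Section 5 concludes. The longer proofs are in the Appendices.

Vectors and matrices are in boldface, $(\cdot)^\dagger$ is the transpose, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_1,\dots,\mathbf e_N$ is the canonical basis, with $N\ge2$. Local extrema are taken on the unit sphere and need not be strict. "Almost every" refers to surface measure.

## 2 Problem Formulation and Assumptions

### 2.1 L1-PCA and ICA

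We observe $\mathbf z=\mathbf Q\mathbf s\in\mathbb R^N$ under the hypotheses of [1]:

- A1) The sources $s_i$ are independent, centered and of unit variance.
- A2) The data are white, so that $\mathbf Q$ is orthogonal.

For a unit vector $\mathbf w$, put $\mathbf g=\mathbf Q^\dagger\mathbf w$ and $y=\mathbf w^\dagger\mathbf z=\mathbf g^\dagger\mathbf s$. As in [1], we study the population criterion
$$\Upsilon(\mathbf g)=\tfrac12\mathrm E\{|\mathbf g^\dagger\mathbf s|\}.$$
The vectors $\pm\mathbf e_i$ are called *separating*. Let $f_i$ be the density of $s_i$, and define
$$h_i(x)=\int_{|x|}^\infty tf_i(t)\,dt,\qquad \tau_i(x)=\frac{h_i(x)}{f_i(x)}\quad\text{where } f_i(x)>0 .$$
For a symmetric source, $h_i$ is the zero-bias density and $\tau_i$ is the *Stein kernel* [4], [5]. Fubini's theorem gives $\mathrm E\{\tau_i(s_i)\}=\int h_i=1$. In this notation the main result of [1] reads as follows.

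**Theorem 1 ([1, Theorem 5]).** *The vectors $\pm\mathbf e_i$ are strict local maxima of $\Upsilon$ if $\tau_i(0)>1$ (condition C1), and strict local minima if $\tau_i(0)<1$ (condition C2).*

### 2.2 The Source Class

Conditions C1 and C2 compare $\tau_i(0)$ with the mean of $\tau_i$. We ask instead that $\tau_i$ be monotone.

- A3) Each $f_i$ is even and bounded. It is positive and continuous on $(-a_i,a_i)$, where $0<a_i\le\infty$, and zero elsewhere. Each source has one of three types:
  - *Type L (sub-Gaussian):* $f_i$ is log-concave, and $\tau_i$ is nonincreasing and nonconstant on $[0,a_i)$.
  - *Type G:* $s_i$ is Gaussian, so that $\tau_i\equiv1$.
  - *Type H (super-Gaussian):* $\tau_i$ is nondecreasing and nonconstant on $[0,a_i)$.

We write $\mathcal L,\mathcal G,\mathcal H$ for the three index sets. Type L implies C1, and type H implies C2. Every $f_i$ is nonincreasing on $[0,\infty)$; for type H this follows from $f_i=h_i/\tau_i$. Hence $\tau_i(x)\le(a_i^2-x^2)/2$, which forces $a_i=\infty$ for type H. No moment beyond the second is required.

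**Lemma 1.** *(a) Let $f_i$ be nonincreasing on $[0,\infty)$ and satisfy the first two sentences of A3. If $\log f_i(\sqrt t)$ is concave on $[0,a_i^2)$, then $s_i$ has type L or G. If $a_i=\infty$ and this function is convex, then $s_i$ has type H or G.*

*(b) Adding independent centered Gaussian noise to a source, and rescaling to unit variance, preserves its type.*

The proof is in Appendix A. The conditions in (a) are known as strong sub- and super-Gaussianity [6], [7].

Type L therefore includes the uniform law and the generalized Gaussians $\propto\exp(-|x/\sigma|^\alpha)$ with $\alpha>2$. Laplace transforms are log-convex, so type H includes every non-Gaussian scale mixture of centered Gaussians with bounded density and unit variance. Examples are the logistic and Student laws and the generalized Gaussians with $\alpha<2$. By (b), isotropic Gaussian noise of any power may be added to $\mathbf z$.

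### 2.3 Gaps in the Existing Theory

Global information on $\Upsilon$ is available in three settings.

First, the sources may share one law. Benveniste, Goursat and Ruget [6] excluded spurious optima for a family of deconvolution criteria with identically distributed sub- or super-Gaussian inputs. Palmer, Kreutz-Delgado and Makeig [7] studied these classes and extended that theorem. This is the closest line of work. Our Lemma 3, a first-order comparison of two sources, is in its spirit, and we claim no novelty for that step. For uniform sources, $\Upsilon$ is Schur-convex in the squared weights [8].

Second, all sources may be Gaussian scale mixtures, with random variances $V_i$. Then $\Upsilon$ is proportional to $\mathrm E\{(\sum g_i^2V_i)^{1/2}\}$, which is concave in the squared weights [9]. This representation underlies the analysis of L1 dictionary learning with Bernoulli–Gaussian coefficients [10]. No sub-Gaussian source admits it.

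Third, for generalized Gaussians the comparison theorem of Eskenazis, Nayar and Tkocz [11, Theorem 10] yields the *global* optimum, but does not describe local ones. Recent guarantees for a Wasserstein contrast also identify global maximizers and allow spurious local ones [12]. Spurious solutions are known to occur for the usual smooth nonlinearities [13].

The difficult case is that of several sources of the same type with different laws. Symmetry then no longer locates the mixing stationary points. To our knowledge, the local maxima of $\Upsilon$ had not been determined even for generalized Gaussians with distinct exponents above 2.

## 3 Global ICA via L1-Norm PCA

Assumptions A1–A3 hold throughout this section. We compute the derivatives of $\Upsilon$ (Section 3.1), classify its extrema (Sections 3.2–3.4), and then turn to algorithms (Section 3.5).

### 3.1 Closed-Form Expressions for the Derivatives

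For $\mathbf g\ne\mathbf 0$, define the hyperplane integral
$$\langle\varphi\rangle=\frac1{\|\mathbf g\|}\int_{\mathbf g^\perp}\varphi(\mathbf x)\prod_n f_n(x_n)\,d\mathbf x .$$
If $g_j\neq0$, solving for $x_j$ gives
$$\langle\varphi\rangle=|g_j|^{-1}\mathrm E\{\varphi(\tilde{\mathbf s})f_j(\tilde s_j)\},\tag{1}$$
where $\tilde s_n=s_n$ for $n\ne j$ and $\tilde s_j=-\sum_{n\ne j}g_ns_n/g_j$. Set
$$p=\langle1\rangle,\qquad b_i=\langle\tau_i(x_i)\rangle,\qquad \mathbf F=\langle\mathbf x\mathbf x^\dagger\rangle,\qquad \beta_i=b_i-F_{ii}.$$
Thus $p$ is the density of $y$ at zero.

**Lemma 2.** *Away from the origin, $\Upsilon$ is $C^2$, the functions $p$ and $b_i$ are positive and continuous, and*
$$\partial\Upsilon/\partial g_i=g_ib_i,\qquad\nabla^2\Upsilon=\mathbf F.\tag{2}$$
*Moreover $\mathbf F\mathbf g=\mathbf 0$, and $\mathbf F$ is positive definite on $\mathbf g^\perp$. If $g_l=0$, then $b_l=p$, $\mathbf F\mathbf e_l=p\,\mathbf e_l$ and $\beta_l=0$.*

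The proof is in Appendix B.

### 3.2 First-Order Conditions

Let $\|\mathbf g\|=1$. Write $S=\{i:g_i\ne0\}$ for its support and $d=|S|$. Euler's identity gives $\Upsilon=\sum g_i^2b_i$. Hence $\mathbf g$ is stationary on the sphere if and only if
$$b_i=\Upsilon\quad\text{for all } i\in S.\tag{3}$$

**Lemma 3.** *Let $\mathbf g$ be any unit vector and $i,j\in S$. If the type of $s_i$ strictly precedes that of $s_j$ in the order L, G, H, then $b_i>b_j$.*

The proof is in Appendix C. By (3), a stationary point involves sources of one type only.

### 3.3 Stationary Point Analysis

At a stationary point, the Hessian on the sphere is $\mathbf F-\Upsilon\mathbf I_N$ restricted to $\mathbf g^\perp$. The vectors of $\mathbf g^\perp$ supported in $S$ form an invariant subspace. Let $\lambda_1,\dots,\lambda_{d-1}$ be the eigenvalues on this subspace. By (3) and Lemma 2,
$$\sum_{n=1}^{d-1}\lambda_n=\sum_{i\in S}F_{ii}-(d-1)\Upsilon=\Upsilon-\sum_{i=1}^N\beta_i=:\Delta(\mathbf g).\tag{4}$$

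**Theorem 2.** *Let $\mathbf g$ be stationary with $d\ge2$. Then $\Delta(\mathbf g)>0$ if $S\subset\mathcal L$, and $\Delta(\mathbf g)<0$ if $S\subset\mathcal H$.*

The two cases need different arguments, given in Appendices D and E. We can now state the main result.

**Theorem 3.** *Assume A1–A3, with any number of sources of each type.*

- *If $\mathcal L\ne\emptyset$, the local maxima of $\Upsilon$ are exactly the vectors $\pm\mathbf e_i$, $i\in\mathcal L$.*
- *If $\mathcal H\ne\emptyset$, the local minima of $\Upsilon$ are exactly the vectors $\pm\mathbf e_i$, $i\in\mathcal H$.*

*All these extrema are nondegenerate.*

*Proof.* At $\pm\mathbf e_i$ we have $p=f_i(0)$ and $\Upsilon=h_i(0)$. The Hessian on the sphere is therefore $f_i(0)(1-\tau_i(0))$ times the identity. It is negative definite for type L and positive definite for type H.

Conversely, let $l\in\mathcal L$ and let $\mathbf g$ be a local maximum. Suppose that $S\cap\mathcal L=\emptyset$, and put $\mathbf g_\theta=\cos\theta\,\mathbf g+\sin\theta\,\mathbf e_l$. By (2),
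$$\frac{d}{d\theta}\Upsilon(\mathbf g_\theta)=\sin\theta\cos\theta\sum_{i\in S}g_i^2\,[b_l(\mathbf g_\theta)-b_i(\mathbf g_\theta)].\tag{5}$$
By Lemma 3 this is positive on $(0,\pi/2)$, which contradicts maximality. So $S$ meets $\mathcal L$, and stationarity gives $S\subset\mathcal L$. If $d\ge2$, Theorem 2 provides an eigenvalue $\lambda_n>0$, again a contradiction. Hence $d=1$.

For minima, take $l\in\mathcal H$ and reverse the signs. ∎

### 3.4 Link with Negentropy Maximization

The types need not be known in advance. Let $\Upsilon_{\rm G}=1/\sqrt{2\pi}$ be the Gaussian value of the criterion. Up to a constant factor, $J=(\Upsilon-\Upsilon_{\rm G})^2$ is the negentropy approximation [1, eq. (11)] built on the absolute value.

**Corollary 1.** *The local maxima of $J$ at which $J>0$ are exactly the vectors $\pm\mathbf e_i$ with $s_i$ non-Gaussian.*

*Proof.* Adjoin an independent Gaussian source $s_l$ and integrate (5) over $(0,\pi/2)$. Use Lemma 3, together with $b_i=p$ for Gaussian sources. This gives $\Upsilon(\mathbf e_i)>\Upsilon_{\rm G}$ for $i\in\mathcal L$, and $\Upsilon\le\Upsilon_{\rm G}$ on the sphere if $\mathcal L=\emptyset$. The reverse inequalities hold for $\mathcal H$. Now apply Theorem 3. ∎

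Projecting out an extracted source leaves a model that satisfies A1–A3. Repeated local optimization therefore recovers every non-Gaussian source.

### 3.5 Global Convergence of Iterative Algorithms

Consider the following updates, each followed by normalization:
$$\mathbf w^+\propto\tfrac12\mathrm E\{\mathbf z\,\mathrm{sign}(\mathbf w^\dagger\mathbf z)\}+c\,\mathbf w,\qquad c\ge0,\tag{6}$$
$$\mathbf w^+\propto\arg\min_{\mathbf v^\dagger\mathbf w=1}\mathrm E\{|\mathbf v^\dagger\mathbf z|\}.\tag{7}$$
For $c=0$, (6) is the population form of Kwak's algorithm [2]. For $c>0$ it is projected gradient ascent with step $1/c$. Update (7) is the population form of the linear programming iteration of Späth and Watson [14].

**Theorem 4.** *Write the iterates in the coordinates $\mathbf g=\mathbf Q^\dagger\mathbf w$.*

*(a) If $\mathcal H\ne\emptyset$, iteration (7) converges from almost every starting point to some $\pm\mathbf e_i$, $i\in\mathcal H$.*

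*(b) If $\mathcal L\ne\emptyset$, there is $c_0\ge0$, depending on the law of $\mathbf s$, such that for each $c\ge c_0$ iteration (6) converges from almost every starting point to some $\pm\mathbf e_i$, $i\in\mathcal L$.*

*(c) One can take $c_0=0$ if the type L sources are all uniform, or are all generalized Gaussian with possibly different exponents in $(2,\infty)$.*

The proof is in Appendix F. It does not assume that the stationary points are isolated.

## 4 Examples and Counterexamples

### 4.1 Illustrative Examples

Take three uniform sources and $\mathbf g=(1,1,1)^\dagger/\sqrt3$. Given $y=0$, the variable $s_1/\sqrt3$ has density proportional to $2-|x|$ on $(-1,1)$. Thus $F_{ii}/p=5/6$. Since $\tau_i(x)=(3-x^2)/2$, we get $b_i/p=13/12$, and so $\Delta=4\Upsilon/13>0$.

For two Laplacian sources and $\mathbf g=(1,1)^\dagger/\sqrt2$, one finds $F_{ii}/p=1/4$ and $b_i/p=3/4$, so $\Delta=-\Upsilon/3<0$. Both signs agree with Theorem 2.

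### 4.2 Role of the Assumptions

Monotonicity of the Stein kernel cannot be replaced by C1 or C2, and log-concavity cannot simply be dropped from type L.

**Proposition 1.** *(a) There is a smooth, even, log-concave source density that satisfies C1 and has negative kurtosis, such that for any $N\ge2$ sources with this density no global maximum of $\Upsilon$ is separating. The same holds with C2, positive kurtosis and global minima.*

*(b) There is an even source density with strictly decreasing Stein kernel for which, with $N=3$, $\Upsilon$ has a nonseparating local maximum.*

*Proof.* (a) Let $\xi$ be standard Gaussian with density $\phi$, and let $\Lambda(x)=\mathrm E\{|x+\xi|\}$. Since $\Lambda$ is smooth and not a polynomial, the even distributions $1,x^2,x^4,|x|,\Lambda,\delta_0$ are linearly independent. So there is an even, smooth, compactly supported $\psi$ with
$$\int\psi=\int x^2\psi=\int|x|\psi=0,\qquad\psi(0)=\int x^4\psi=-1,\qquad\int\Lambda\psi=1 .$$
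For small $|\varepsilon|$, $f=\phi+\varepsilon\psi$ is a log-concave density with unit variance and kurtosis $-\varepsilon$. It has $h(0)=\Upsilon_{\rm G}$ and $f(0)=\Upsilon_{\rm G}-\varepsilon$. Moreover,
$$\Upsilon(\mathbf e_i)=\Upsilon_{\rm G},\qquad\Upsilon\Big(\frac{\mathbf e_1+\mathbf e_2}{\sqrt2}\Big)=\Upsilon_{\rm G}+\frac\varepsilon{\sqrt2}+O(\varepsilon^2).$$
Take $\varepsilon>0$ for the first claim and $\varepsilon<0$ for the second.

(b) Take the U-shaped density $f\propto(a^2-x^2)^{\alpha-1}$ on $(-a,a)$, with $0<\alpha<1$ and $a^2=2\alpha+1$. It has unit variance and $\tau=(a^2-x^2)/(2\alpha)$. As $\alpha\to0$, the sources tend to random signs and $\Upsilon$ converges uniformly on the sphere. On a small closed cap around $(1,1,1)^\dagger/\sqrt3$ the limit is $(g_1+g_2+g_3)/4$, which is larger at the center than on the boundary. For small $\alpha$, the maximum over the cap is therefore interior. ∎

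Part (a) also shows that the passage from local to global minimality in [1, eq. (38)] needs more than C2.

## 5 Conclusion

Under A3, the link between L1-PCA and ICA holds in both directions. The non-Gaussian sources are extrema of the criterion, and there are no other extrema of the corresponding kind. This gives the absolute value the guarantee known for the kurtosis, with only two moments and with arbitrarily many different source laws.

Like those of [1], our results concern the population criterion. Finite-sample bounds and asymmetric sources are not treated. We also leave open whether $c_0=0$ works in Theorem 4 for all type L sources.

## Appendix A: Proof of Lemma 1

We drop the index. Since $h'=-xh/\tau$, a kernel that is constant on $(-r,r)$ makes $f$ proportional to $\exp(-x^2/(2\tau(0)))$ there. Since $h(x)\to0$ as $x\to a$, only the Gaussian law has a kernel that is constant throughout.

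(a) A change of variable gives
$$\tau(\sqrt t)=\frac12\int_0^\infty\frac{f(\sqrt{t+u})}{f(\sqrt t)}\,du .$$
The integrand is nonincreasing in $t$ in the concave case and nondecreasing in the convex case. In the concave case, $\log f$ is a concave nonincreasing function of $x^2$, hence concave in $x$.

(b) Let $X=s+\sigma\xi$ with $\xi$ standard Gaussian, and let $\phi_\sigma$ be the density of $\sigma\xi$. Integration by parts gives
$$\mathrm E\{X1_{X>x}\}=\mathrm E\{(\tau(s)+\sigma^2)\phi_\sigma(x-s)\}.$$
The Stein kernel of $X$ is therefore $\sigma^2+\mathrm E\{\tau(s)\mid X=x\}$. Given $X=x$, the density of $|s|$ is proportional to $f(u)e^{-u^2/(2\sigma^2)}\cosh(xu/\sigma^2)$. This family has a monotone likelihood ratio in $x\ge0$, so the new kernel is monotone in the same direction as $\tau$. It is nonconstant because $X$ is not Gaussian. Finally, convolution preserves log-concavity [15]. ∎

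## Appendix B: Proof of Lemma 2

By relabeling and symmetry, assume $g_1>0$. Put $\Psi(t)=\frac12\mathrm E\{|s_1+t|\}$, $\mathbf v=(g_2,\dots,g_N)^\dagger/g_1$ and $\mathbf s'=(s_2,\dots,s_N)^\dagger$. Then $\Upsilon=g_1\mathrm E\{\Psi(\mathbf v^\dagger\mathbf s')\}$.

The function $\Psi'$ is Lipschitz, and $\Psi''=f_1$ exists and is continuous except possibly at $\pm a_1$. The variable $\mathbf v^\dagger\mathbf s'$ is either zero or has a density, so it avoids these points almost surely. By dominated convergence, $\mathrm E\{\Psi(\mathbf v^\dagger\mathbf s')\}$ has the continuous Hessian $\mathrm E\{\mathbf s'\mathbf s'^\dagger f_1(\mathbf v^\dagger\mathbf s')\}$.

Hence $\Upsilon$ is $C^2$, and by (1) its Hessian agrees with $\mathbf F$ in the entries with $i,j\ge2$. Both matrices are symmetric and annihilate $\mathbf g$ (the Hessian does so by homogeneity). They are therefore equal.

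Dominated convergence in (1) also shows that $p$ is continuous. The same holds for $b_i$, which is $p$ computed with $h_i$ in place of $f_i$. Positivity and definiteness hold because all densities are positive near zero.

If $g_i\ne0$, integrating over $s_i$ first and using (1) with $j=i$ gives
$$\partial\Upsilon/\partial g_i=\tfrac12\mathrm E\{s_i\,\mathrm{sign}(y)\}=\mathrm{sign}(g_i)\,\mathrm E\{h_i(\tilde s_i)\}=g_ib_i .$$
If $g_l=0$, the derivative in $g_l$ vanishes by independence. In that case $x_l$ integrates separately in $\langle\cdot\rangle$, which gives the last assertion. ∎

## Appendix C: Proof of Lemma 3

The following notation is also used in Appendices D–F. Let $d\ge2$, and assume by symmetry that $g_n>0$ on $S$. For distinct $i,j\in S$, put $R=y-g_is_i-g_js_j$ and
$$k_i(x)=g_j^{-1}\,\mathrm E\{f_j((g_ix+R)/g_j)\}.\tag{8}$$
This is the density of $y-g_is_i$ at $g_ix$. By (1), $\langle\varphi(x_i)\rangle=\int\varphi f_ik_i$.

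Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner's theorem; see [11, Lemma 9]). So $k_i$ is even, bounded and integrable, and it is nonincreasing and right-continuous on $[0,\infty)$. Write $k_i(x)=m_i((|x|,\infty))$, where $m_i$ is a finite positive measure on $(0,\infty)$. Since $(xh_i)'=h_i-x^2f_i$, Fubini's theorem gives
$$\beta_i=\int(xh_i)'k_i\,dx=2\int rh_i(r)\,m_i(dr).\tag{9}$$

We also use Chebyshev's covariance inequality, for a positive probability density on an interval. Two monotone functions have nonnegative covariance if they vary in the same direction, and nonpositive covariance otherwise. The covariance is nonzero unless one of them is almost everywhere constant.

Since $\mathrm E\{\tau_i(s_i)\}=1$, we have
$$b_i-p=\mathrm{Cov}\big(\tau_i(|s_i|),k_i(|s_i|)\big).\tag{10}$$
For type G this gives $b_i=p$. For type H both functions are nonconstant on $(0,\infty)$, so $b_i<p$. For type L we get $b_i\ge p$. The last inequality is strict if $S$ contains a Gaussian source, because $k_i$ is then real-analytic and nonconstant, hence not constant on any interval. These cases prove the lemma. ∎

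## Appendix D: Proof of Theorem 2 for Type L

We compare $\beta_i$ with
$$\omega_i=2\int rf_i(r)\,m_i(dr),\qquad i\in S.$$

*Step 1: $\sum_{i\in S}\omega_i\le p$.* Replacing $g_i$ by $(1-\varepsilon)g_i$ changes $p$ into
$$\int P\Big(|s_i|<\frac r{1-\varepsilon}\Big)\,m_i(dr)=p+\varepsilon\omega_i+o(\varepsilon),\qquad\varepsilon\downarrow0 .$$
The expansion follows by dominated convergence, since $f_i$ is nonincreasing and right-continuous on $[0,\infty)$ and $rf_i(r)\le\frac12$.

We use the Busemann–Ball theorem [16], [17, Theorem 3.3]: if $\psi$ is an even log-concave density, then $\mathbf g\mapsto\|\mathbf g\|/\int_{\mathbf g^\perp}\psi$ is a norm. Thus $1/p$ is a norm on $\mathbb R^S$. Let $\mathbf v$ be a subgradient of this norm at $\mathbf g$, so that $\mathbf v^\dagger\mathbf g=1/p$. The subgradient inequality at $\mathbf g-\varepsilon g_i\mathbf e_i$ gives $\omega_i/p^2\le g_iv_i$ as $\varepsilon\downarrow0$. Summing over $i$ proves the claim.

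*Step 2: $\beta_i\le(b_i/p)\,\omega_i$.* The function $k_i$ is log-concave [15]. It is positive exactly on $(-r_i,r_i)$, where
$$g_ir_i=\sum_{n\in S\setminus\{i\}}g_na_n .$$
On $(0,r_i)$ we have $m_i(dr)=\rho_i(r)k_i(r)\,dr$, where $\rho_i=-(\log k_i)'$ is nonnegative and nondecreasing. The only other possible mass of $m_i$ is an atom at $r_i$.

Put $\ell_i=\min(a_i,r_i)$. Under the probability density $2f_ik_i/p$ on $(0,\ell_i)$, the mean of $\tau_i$ is $\bar\tau_i=b_i/p$. By (9),
$$\beta_i-\bar\tau_i\omega_i=p\,\mathrm{Cov}\big(\tau_i(r),r\rho_i(r)\big)+2\big(\tau_i(r_i)-\bar\tau_i\big)r_if_i(r_i)\,m_i(\{r_i\}),\tag{11}$$
where the last term is present only if $r_i<a_i$. The covariance exists because $\tau_i$ is bounded and $\omega_i$ is finite. Both terms are nonpositive, since $\tau_i$ is nonincreasing and $r\rho_i(r)$ is nondecreasing.

We record the equality case. Suppose (11) vanishes and $\tau_i$ is nonconstant on $(0,\ell_i)$. Then $r\rho_i(r)$ is constant, hence zero, since it tends to zero at the origin. If $r_i<a_i$, then $\tau_i(r_i)<\bar\tau_i$, so there is no atom. Therefore $\omega_i=0$.

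*Step 3: strictness.* By (3) and Steps 1–2,
$$\sum_{i\in S}\beta_i\le\frac\Upsilon p\sum_{i\in S}\omega_i\le\Upsilon .$$
Suppose $\Delta=0$. Then (11) vanishes for every index in $S$, and $\omega_i>0$ for some $i$. By the equality case, $\tau_i$ is constant on $(0,\ell_i)$. Hence $r_i<a_i$, and $f_i$ coincides with a Gaussian function on $(-r_i,r_i)$, as noted in Appendix A.

Take $j\in S\setminus\{i\}$. We have $g_jr_j\ge g_ia_i>g_ir_i\ge g_ja_j$, so $\ell_j=a_j$. The equality case gives $\omega_j=0$, which means that $k_j$ is constant on $(-a_j,a_j)$.

For $|x|<a_j$, however, $|g_jx+R|<g_ir_i$ almost surely. By (8) with $i$ and $j$ exchanged, $k_j(x)$ is then a positive multiple of
$$\mathrm E\Big\{\exp\Big(-\frac{(g_jx+R)^2}{2g_i^2\tau_i(0)}\Big)\Big\}.$$
This function is positive, real-analytic on $\mathbb R$, and tends to zero at infinity. It cannot be constant on an interval. Hence $\Delta>0$. ∎

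## Appendix E: Proof of Theorem 2 for Type H

Fix distinct $i,j\in S$. We show that $\beta_i>0$ and $\beta_i\beta_j>F_{ij}^2$.

*Step 1: a positive measure.* There is a positive measure $\kappa$ on $(0,\infty)^2$ such that
$$-\langle x_ix_j\,\varphi(|x_i|,|x_j|)\rangle=\int\varphi\,d\kappa\tag{12}$$
whenever the left side converges absolutely. If $d=2$, this holds because $x_ix_j\le0$ on $\mathbf g^\perp$. If $d\ge3$, let $q$ be the symmetric unimodal density of $R$. Summing over the four sign patterns shows that $\kappa$ has density
$$2xx'f_i(x)f_j(x')\,[q(g_ix-g_jx')-q(g_ix+g_jx')]\ge0 .$$
In both cases the total mass of $\kappa$ is $-F_{ij}$.

*Step 2: a lower bound for $\beta_i$.* Split $f_j=u+v$, where
$$u(x)=\int_{|x|}^\infty\frac{tf_j(t)}{\tau_j(t)}\,dt,\qquad v(x)=\int_{|x|}^\infty tf_j(t)\Big[\frac1{\tau_j(x)}-\frac1{\tau_j(t)}\Big]dt .$$
Since $\tau_j$ is nondecreasing and nonconstant, $v$ is nonnegative and nonincreasing in $|x|$, and $v(0)>0$. Both functions are continuous. Let $k_i=k^u+k^v$ be the corresponding splitting of (8).

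The function $k^v$ is even, nonzero, integrable and nonincreasing in $|x|$. As $h_i>0$ everywhere, the computation in (9) gives $\int(xh_i)'k^v>0$.

The derivative $u'(t)=-tf_j(t)/\tau_j(t)$ is bounded and integrable. Also $xh_i(x)$ is bounded, and $k^u$ vanishes at infinity. We may therefore integrate by parts, and all integrals converge absolutely. Using (1) and (12),
$$\beta_i>-\int xh_i\,(k^u)'\,dx=-\frac{g_i}{g_j}\Big\langle x_ix_j\frac{\tau_i(x_i)}{\tau_j(x_j)}\Big\rangle=\frac{g_i}{g_j}\int\frac{\tau_i(x)}{\tau_j(x')}\,d\kappa\ge0 .$$

*Step 3: conclusion.* Exchanging $i$ and $j$ gives the same bound with both ratios inverted. By the Cauchy–Schwarz inequality,
$$\beta_i\beta_j>\int\frac{\tau_i(x)}{\tau_j(x')}\,d\kappa\int\frac{\tau_j(x')}{\tau_i(x)}\,d\kappa\ge F_{ij}^2 .$$
Since $\mathbf g^\dagger\mathbf F\mathbf g=0$ and $\|\mathbf g\|=1$, it follows that
$$\Upsilon=\sum_{i\in S}g_i^2\beta_i-\sum_{i\ne j}g_ig_jF_{ij}<\Big(\sum_{i\in S}g_i\sqrt{\beta_i}\Big)^2\le\sum_{i\in S}\beta_i .$$
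Hence $\Delta<0$. ∎

## Appendix F: Proof of Theorem 4

*Step 1: the maps.* Let $\Upsilon_c=\Upsilon+c\|\cdot\|$. By Lemma 2, this is a $C^2$ norm whose unit sphere has positive curvature. Update (6) is
$$\mathcal A_c(\mathbf g)=\nabla\Upsilon_c(\mathbf g)/\|\nabla\Upsilon_c(\mathbf g)\|.$$
This is a radial projection followed by the Gauss map of that surface, so it is a $C^1$ diffeomorphism of the Euclidean sphere. The Lagrange condition shows that update (7) is $\mathcal A_0^{-1}$.

Let $\boldsymbol\gamma=\nabla\Upsilon-\Upsilon\mathbf g$ be the gradient on the sphere. Convexity and homogeneity give
$$\Upsilon_c(\mathcal A_c\mathbf g)\ge\|\nabla\Upsilon_c(\mathbf g)\|=\big(\Upsilon_c(\mathbf g)^2+\|\boldsymbol\gamma(\mathbf g)\|^2\big)^{1/2}.\tag{13}$$
So $\Upsilon$ is monotone along either iteration, and $\boldsymbol\gamma\to\mathbf 0$. All limit points are stationary, and the step lengths tend to zero.

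At a stationary point, the derivative of $\mathcal A_c$ is $(\mathbf F+c\mathbf I_N)/(\Upsilon+c)$ on $\mathbf g^\perp$. At $\pm\mathbf e_i$ this is the scalar $(f_i(0)+c)/(h_i(0)+c)$. Hence $\pm\mathbf e_i$ is attracting for (6) if $i\in\mathcal L$, and for (7) if $i\in\mathcal H$.

*Step 2: the possible limit points.* Assume that the starting point has no zero coordinate; both iterations preserve this. For $i\in\mathcal L$ and $j\notin\mathcal L$, update (6) multiplies $|g_j/g_i|$ by $(b_j+c)/(b_i+c)$, which is less than 1 by Lemma 3. A limit point with $g_j\ne0$ would thus have $g_i\ne0$, which is impossible at a stationary point. So all limit points of (6) are supported in $\mathcal L$. In the same way, those of (7) are supported in $\mathcal H$.

Let $K$ be the set of stationary points with $d\ge2$ supported in $\mathcal L$ (for (6)) or in $\mathcal H$ (for (7)). It is compact, since attracting fixed points are isolated. An orbit either converges to one of the stated separating vectors or has all its limit points in $K$. We must show that the second case has measure zero.

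*Step 3: volume expansion.* We use a weighted volume, in the spirit of Rantzer's density functions [18]. Let $\mathcal M$ be the iteration map. It has the form $(\mathcal M\mathbf g)_i=g_i\mu_i(\mathbf g)$, with $\mu_i$ continuous and positive on the whole sphere. Let $\nu$ be surface measure divided by $\prod_i|g_i|$. The Jacobian of $\mathcal M$ with respect to $\nu$ is
$$\mathcal J=|\det D\mathcal M|\Big/\prod_i\mu_i ,$$
which is continuous on the sphere.

At a point of $K$ we have $\mu_i=1$ for $i\in S$. For $l\notin S$, $\mu_l$ is the eigenvalue of $D\mathcal M$ along $\mathbf e_l$, by Lemma 2. Therefore
$$\mathcal J=\prod_{n=1}^{d-1}\Big(1+\frac{\lambda_n}{\Upsilon+c}\Big)\ \text{ for (6)},\qquad\mathcal J=\prod_{n=1}^{d-1}\Big(1+\frac{\lambda_n}\Upsilon\Big)^{-1}\ \text{ for (7)}.$$

For (7), the numbers $1+\lambda_n/\Upsilon$ are positive, and their mean is below 1 by Theorem 2. The arithmetic–geometric mean inequality gives $\mathcal J>1$ on $K$.

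For (6), $\Delta$ is continuous and positive on $K$, so it has a positive lower bound there. The $\lambda_n$ are bounded, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Hence $\mathcal J>1$ on $K$ for all $c$ above some $c_0$.

In either case, choose an open neighborhood $U$ of $K$ on which $\mathcal J\ge\eta>1$. For $\varepsilon>0$, let $B_\varepsilon$ be the set of points with $\min_i|g_i|\ge\varepsilon$ whose orbit stays in $U$. Since $\mathcal M$ is injective,
$$\nu(\mathcal M^nB_\varepsilon)\ge\eta^n\nu(B_\varepsilon).$$

On the other hand, all coordinates on $\mathcal M^nB_\varepsilon$ have modulus at least $\varepsilon\mu^n$, where $\mu\in(0,1)$ is a lower bound for the $\mu_i$. On the part of the sphere where $|g_j|$ is largest, use the other coordinates as a chart. There $\nu$ has density at most $N/\prod_{i\ne j}|g_i|$. Integrating gives
$$\nu(\mathcal M^nB_\varepsilon)=O(n^{N-1}).$$
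Thus $\nu(B_\varepsilon)=0$. Every orbit in the second case of Step 2 enters some $B_{1/m}$, and diffeomorphisms preserve null sets. This proves (a) and (b).

*Step 4: reduction of (c) to convergence of the orbit.* Fix any $c\ge0$. By Theorem 2, $D\mathcal A_c$ has an eigenvalue above 1 at each point of $K$. We use [19, Theorem 2]: for a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbit converges to a fixed point having an eigenvalue of modulus above 1 form a null set. It therefore suffices to show that every orbit with all its limit points in $K$ converges.

*Step 5: generalized Gaussian sources.* We follow the Łojasiewicz argument of [20]. Let $\mathbf g^*\in K$ be a limit point, with support $S$ and value $\Upsilon^*$. We may take its nonzero entries positive. For vectors supported in $S$ with positive entries,
$$\Upsilon(\mathbf g)=\frac12\int_{\mathbb R^S}\Big|\sum_{i\in S}x_i\Big|\prod_{i\in S}g_i^{-1}f_i(x_i/g_i)\,d\mathbf x .$$
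Here $f_i(x/g)\propto\exp(-|x/\sigma_i|^{\alpha_i}g^{-\alpha_i})$. Dominated convergence on a complex neighborhood shows that this restriction of $\Upsilon$ is analytic. The Łojasiewicz gradient inequality gives $\theta\in[\frac12,1)$ such that
$$|\Upsilon(\mathbf u)-\Upsilon^*|^\theta\lesssim\|\boldsymbol\gamma(\mathbf u)\|\tag{14}$$
for unit vectors $\mathbf u$ near $\mathbf g^*$ supported in $S$. The sign $\lesssim$ hides a constant factor.

We extend (14) to all unit vectors $\mathbf g$ near $\mathbf g^*$. Since $a_i=\infty$, (3) and (10) give $\Upsilon^*>p(\mathbf g^*)=b_l(\mathbf g^*)$ for $l\notin S$. As $\gamma_l=g_l(b_l-\Upsilon)$, we obtain $|g_l|\lesssim\|\boldsymbol\gamma(\mathbf g)\|$. The normalized restriction $\mathbf u$ of $\mathbf g$ to $S$ thus satisfies $\|\mathbf g-\mathbf u\|\lesssim\|\boldsymbol\gamma(\mathbf g)\|$. Because $\Upsilon$ is $C^2$,
$$\|\boldsymbol\gamma(\mathbf u)\|\lesssim\|\boldsymbol\gamma(\mathbf g)\|,\qquad|\Upsilon(\mathbf g)-\Upsilon(\mathbf u)|\lesssim\|\boldsymbol\gamma(\mathbf g)\|^2 .$$
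Since $\theta\ge\frac12$, (14) follows for $\mathbf g$.

Let $\delta_n=\Upsilon^*-\Upsilon(\mathbf g^{(n)})\ge0$ along the orbit. If some $\delta_n=0$, the orbit is constant from then on. Otherwise, (13) gives $\delta_n-\delta_{n+1}\gtrsim\|\boldsymbol\gamma(\mathbf g^{(n)})\|^2$. While $\mathbf g^{(n)}$ is near $\mathbf g^*$, (14) then yields
$$\delta_n^{1-\theta}-\delta_{n+1}^{1-\theta}\ge(1-\theta)\frac{\delta_n-\delta_{n+1}}{\delta_n^\theta}\gtrsim\|\boldsymbol\gamma(\mathbf g^{(n)})\|\gtrsim\|\mathbf g^{(n+1)}-\mathbf g^{(n)}\| .$$
Sum from an iterate sufficiently close to $\mathbf g^*$. The orbit stays near $\mathbf g^*$ and has finite length, so it converges.

*Step 6: uniform sources.* We show that the nonzero entries of any $\mathbf g\in K$ have equal moduli, a strict form of the comparison in [8]. Then $K$ is finite, and the orbit converges because its steps tend to zero.

Let $a=\sqrt3$, and suppose that $g_1=\max_n|g_n|>g_2>0$. If $d=2$, then $k_2$ is constant on $(-a,a)$ and $k_1$ is not. By (10), $b_1>p=b_2$, which contradicts (3).

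If $d\ge3$, let $q$ be the density of $R=y-g_1s_1-g_2s_2$. Symmetrizing, $b_1-b_2$ is a positive multiple of the integral over $0<x<x'<a$ of
$$(x'^2-x^2)\big\{[q(g_1x+g_2x')-q(g_1x'+g_2x)]+[q(g_1x-g_2x')-q(g_1x'-g_2x)]\big\}.$$
Both brackets are nonnegative, since $0<g_1x+g_2x'<g_1x'+g_2x$ and $|g_1x-g_2x'|\le g_1x'-g_2x$. So $b_1=b_2$ forces the first bracket to vanish almost everywhere. Given $t\in(0,(g_1+g_2)a)$, there is an open set of pairs $(x,x')$ for which its two arguments lie on either side of $t$. By monotonicity, $q$ is constant near $t$. Hence $q$ is constant on $(0,(g_1+g_2)a)$.

But a sum of independent centered uniform variables of half-widths at most $w$ cannot have a constant density on $(0,w')$ with $w'>w$. This is clear for one summand. For several, remove a summand of half-width $v$, and let $q_0$ be the density of the rest. Differentiating gives $q_0(x-v)=q_0(x+v)$ for almost every $x\in(v,w')$. By monotonicity $q_0$ is constant on $(0,w'+v)$, and induction applies. Taking $w=g_1a$ and $w'=(g_1+g_2)a$ gives the contradiction. ∎
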